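# A short proof of the optimal and superoptimal rates of local linear regression in continuous time

Claude

*Autonomous unpublished manuscript*

*Une preuve courte des vitesses optimale et suroptimale de la régression localement linéaire en temps continu*

**Abstract.** We give a short proof of the optimal and superoptimal risk bounds of Shen and Sun for the local linear estimator. We work at a point of positive design density, under their conditions of smoothness, moments, geometric mixing and local dependence. Both bounds follow from one expansion of the risk, and the only result quoted on dependent variables is Davydov's covariance inequality. The expansion also gives their exact limit for bandwidths $T^{-7/8}\ll h_T\ll T^{-1/4}$. The lower restriction is missing from the original statement, and we show that it is necessary wherever the regression function is nonzero.

**Résumé.** Nous donnons une preuve courte des majorations de risque de Shen et Sun, sous leurs hypothèses et en un point où la densité est strictement positive. Leur limite exacte est établie pour $T^{-7/8}\ll h_T\ll T^{-1/4}$. La minoration de la fenêtre, absente de l'énoncé original, est nécessaire là où la régression ne s'annule pas.

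## Version française abrégée

L'erreur de l'estimateur (2) est le produit scalaire de deux vecteurs de $\mathbb R^4$. Le premier ne dépend que du processus explicatif. Sous l'hypothèse H et la condition (9) sur la fenêtre, il reste proche d'une constante, sauf sur un événement dont la probabilité décroît plus vite que toute puissance de $1/T$. On peut donc le remplacer par cette constante dans le calcul du risque. Les trois théorèmes se ramènent alors à l'étude de la variance d'une moyenne linéaire du bruit.

## 1. The local linear estimator: Setting and assumptions

Let $Z_t=(X_t,Y_t)$, $t\in\mathbb R$, be a measurable process in $\mathbb R^2$, observed on $[0,T]$, and write

$$m(x)=E(Y_0\mid X_0=x),\qquad \varepsilon_t=Y_t-m(X_t).$$

For local linear estimation of $m$ from discrete data, see Fan [6] in the independent case and Masry and Fan [10] under mixing. For kernel estimation in continuous time, see Cheze-Payaud [3] and Bosq [1]. This Note concerns the results of Shen and Sun [11] on the local linear estimator in continuous time.

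Given a kernel $K$ and a bandwidth $h=h_T$, one minimizes

$$\int_0^T\big(Y_t-a-b(x-X_t)\big)^2K\Big(\frac{x-X_t}{h}\Big)\,dt \tag{1}$$

over $(a,b)$. Adding the ridge $T^{-2}$ to the denominator of the fitted intercept gives

$$\widehat m(x)=\frac{\int_0^Tw_tY_t\,dt}{\int_0^Tw_t\,dt+T^{-2}}, \tag{2}$$

where

$$w_t=K\Big(\frac{x-X_t}{h}\Big)\big[s_{T,2}-(x-X_t)s_{T,1}\big],\qquad s_{T,l}=\int_0^TK\Big(\frac{x-X_t}{h}\Big)(x-X_t)^l\,dt.$$

The point $x$ is fixed throughout, and all limits are taken as $T\to\infty$.

**Assumption H.**

1. $m$ has a second derivative on $\mathbb R$, and $B_m=\sup|m''|<\infty$.
2. $Z$ is strictly stationary. The strong mixing coefficient $\alpha(u)$ between $\sigma(Z_s,s\le0)$ and $\sigma(Z_s,s\ge u)$ is at most $c\rho^u$, where $c>0$ and $0<\rho<1$.
3. $X_0$ has a bounded density $f_X$, continuous at $x$, with $f_X(x)>0$.
4. For some $\delta,M>0$, $E(|\varepsilon_0|^{2+\delta}\mid X_0)\le M^{2+\delta}$ a.s. Note that $E(\varepsilon_0\mid X_0)=0$.
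5. $K$ is a bounded symmetric probability density with finite moments of all orders. We put $\mu=\int u^2K(u)\,du>0$.

At a point where $f_X(x)>0$, these conditions follow from Assumption H of [11]. There $f_X$ is Hölder continuous, and hence bounded because it is integrable. Also, the conditions on the noise are imposed there given $\sigma(X_t,t\le T)$, and they imply H(4) by the tower property.

Local dependence is measured as in [11]. With $\xi_t=(X_t,\varepsilon_t)$, and whenever the densities exist, set

$$g^*_{s,t}=f_{(\xi_s,\xi_t)}-f_{\xi_s}\otimes f_{\xi_t},\qquad G^*_{s,t}(z,z')=\int_{\mathbb R^2}yy'\,g^*_{s,t}(z,y;z',y')\,dy\,dy',$$

$$G^*_u=G^*_{0,u},\qquad H^*(z,z')=\int_0^\infty|G^*_u(z,z')|\,du.$$

## 2. The optimal rate of convergence

The first result bounds the dependence outside a thin set of pairs of times.

**Assumption $A^*(\Gamma,p)$.** For some $p\in\,]2,\infty]$ and some Borel set $\Gamma\subset\mathbb R^2$ containing the diagonal:

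1. $G^*_{s,t}$ is defined whenever $(s,t)\notin\Gamma$;
2. $\Delta_p=\sup_{(s,t)\notin\Gamma}\|G^*_{s,t}\|_{L^p(\mathbb R^2)}<\infty$;
3. the area of $[0,T]^2\cap\Gamma$ is $O(T)$.

**Theorem 1.** *Assume H and $A^*(\Gamma,p)$, and let $h=dT^{-\beta}$ with $d>0$ and $0<\beta<1$. Then*

$$\begin{aligned}E\big(\widehat m(x)-m(x)\big)^2\le{}&\frac14\big(\mu\,m''(x)\big)^2h^4\\&+\frac{f_X^{-2}(x)}{Th}\,E\Big[\frac{\varepsilon_0^2}{h}K^2\Big(\frac{x-X_0}{h}\Big)\Big]\cdot\frac1T\int_{[0,T]^2\cap\Gamma}ds\,dt+o\Big(h^4+\frac1{Th}\Big).\end{aligned} \tag{3}$$

**Remark 1.** Since $|m''(x)|\le B_m$, this contains both assertions of [11, Theorem 1], where $\beta<1/2$. Continuity of $m''$ is not needed. The choice $\beta=1/5$ gives a risk $O(T^{-4/5})$.

## 3. The superoptimal rate of convergence

The rate $1/T$ is reached under a condition of the type introduced by Castellana and Leadbetter [2].

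**Assumption I.** The function $H^*$ is well defined and bounded, and it is continuous at $(x,x)$.

**Theorem 2.** *Assume H and I, and let $h=dT^{-\beta}$ with $d>0$. If $0<\beta\le7/8$, then*

$$E\big(\widehat m(x)-m(x)\big)^2=O\Big(h^4+\frac1T\Big). \tag{4}$$

*If $1/4<\beta<7/8$, then*

$$\limsup_{T\to\infty}\,TE\big(\widehat m(x)-m(x)\big)^2\le2f_X^{-2}(x)\int_0^\infty|G^*_u(x,x)|\,du. \tag{5}$$

**Theorem 3.** *Assume H. Suppose that each $G^*_u$, $u>0$, exists and is continuous at $(x,x)$, and that $\int_0^\infty\|G^*_u\|_\infty\,du<\infty$. Let $h=o(T^{-1/4})$. If $T^{7/8}h\to\infty$, then*

$$TE\big(\widehat m(x)-m(x)\big)^2\longrightarrow2f_X^{-2}(x)\int_0^\infty G^*_u(x,x)\,du. \tag{6}$$

*Conversely, if $m(x)\ne0$, then (6) implies $T^{7/8}h\to\infty$.*

**Remark 2.** Theorem 2 contains [11, Theorem 2]. That result requires $\beta<1/3$, has an additional term in (4), and assumes for (5) that the Hölder exponent of $f_X$ exceeds $1/2$.

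Theorem 3 of [11] is printed with no lower bound on $h$. Read literally it is false, as the example of Section 5 shows. Read with the bandwidths $h=dT^{-\beta}$, $\beta<1/2$, used elsewhere in [11], it is contained in Theorem 3 above.

## 4. Proofs

Shen and Sun do not print their proofs. They refer to the decompositions of Fan and the techniques of Bosq, and we know of no other proof. Fan's method [6] expands the design sums in $L^r$ with explicit remainders, then expands the inverse of the denominator, and then treats the conditional bias and the conditional variance separately. In continuous time the latter is a double integral with weights that depend on the whole path.

We avoid these expansions and never condition on the path. The random coefficients are collected in one vector, which a single application of Hölder's inequality replaces by its limit. No expansion of that vector is needed.

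Several ingredients are borrowed. The ridge, and its use on the event where the denominator is atypical, come from Fan [6]. Hall and Marron [7] study the effect of the ridge for independent data, and Doukhan and Lang [5] give general moment bounds for ratios. Lemma 1 is of a standard kind. Its convexity step goes back to Hoeffding [9, Section 5] and is used for mixing sequences in, for instance, [8]. The variance computations of Section 4.3 follow [1,2].

### 4.1. Design averages

Call a quantity *negligible* if it is $O(T^{-k})$ for every $k$, and *moderate* if it is $O(T^k)$ for some $k$. Put $L=(\log T)^2$.

Davydov's inequality [4] states that if $V$ is $\sigma(Z_s,s\le t)$-measurable and $V'$ is $\sigma(Z_s,s\ge t+u)$-measurable, then

$$|\operatorname{Cov}(V,V')|\le12\,\alpha(u)^{\delta/(2+\delta)}\,\|V\|_{2+\delta}\|V'\|_{2+\delta}. \tag{7}$$

By H(2), this bound is negligible, uniformly in $u\ge L$, when the two norms are moderate.

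Write $f=f_X(x)$ and

$$U_t=\frac{x-X_t}{h},\qquad\langle V\rangle=\frac1{Th}\int_0^TK(U_t)V_t\,dt$$

for any process $V$. If $|\varphi(u)|\le C(1+|u|^3)$, then H(3) and H(5) give, for all $r\ge1$ and $h>0$,

$$E\big|h^{-1}K(U_0)\varphi(U_0)\big|^r=h^{1-r}\int|K(u)\varphi(u)|^rf_X(x-hu)\,du\le C_rh^{1-r}. \tag{8}$$

For $j=0,1$, put

$$K_j(u)=u^jK(u),\qquad e_{j,t}=h^{-1}K_j(U_t)\varepsilon_t,\qquad N_j=\langle U^j\varepsilon\rangle=\frac1T\int_0^Te_{j,t}\,dt,\qquad v_j=EN_j^2.$$

By H(4), the variables $e_{j,t}$ are centred and satisfy the bound (8) for $1\le r\le2+\delta$. By Jensen's inequality, these moment bounds pass to the time averages $\langle\varphi(U)\rangle$ and $N_j$.

The next two statements use only Assumption H and the condition

$$h\to0,\qquad Th\ge T^\eta\quad\text{for some }\eta>0\text{ and all large }T. \tag{9}$$

In particular, $1/h$ is moderate.

**Lemma 1.** *Assume H and (9). Let $\varphi_T\to\varphi$ pointwise, where the $\varphi_T$ are Borel functions with $|\varphi_T(u)|\le C(1+|u|^3)$. Then, for every $\theta>0$,*

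$$P\Big(\Big|\langle\varphi_T(U)\rangle-f\int K\varphi\Big|>\theta\Big)\quad\text{is negligible.}$$

*Proof.* Let $V_t=h^{-1}K(U_t)\varphi_T(U_t)$ and $W_t=V_t-EV_0$. By dominated convergence,

$$EV_0=\int K(u)\varphi_T(u)f_X(x-hu)\,du\to f\int K\varphi.$$

It remains to control $\overline W=T^{-1}\int_0^TW_t\,dt$. Let $n=\lfloor T/L\rfloor$ and $\tau=T/n\ge L$. Then

$$\overline W=\frac1\tau\int_0^\tau\frac1n\sum_{i=0}^{n-1}W_{s+i\tau}\,ds.$$

For a fixed integer $k\ge1$, Jensen's inequality and stationarity therefore give

$$E\overline W^{2k}\le n^{-2k}\sum_{0\le i_1,\dots,i_{2k}<n}E\big(W_{i_1\tau}\cdots W_{i_{2k}\tau}\big).$$

A term with $q$ distinct indices has the form $E(W_{t_1}^{k_1}\cdots W_{t_q}^{k_q})$, where $t_{i+1}-t_i\ge L$, $k_i\ge1$ and $\sum k_i=2k$. By (8) and Hölder's inequality, all partial products have $L^{2+\delta}$ norm $O(h^{-2k})$. Detaching the factors one at a time with (7), we find that the term equals $\prod_iEW_0^{k_i}$ up to an error that is negligible uniformly in the indices.

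If $q>k$, some $k_i$ equals $1$ and this product vanishes. If $q\le k$, the product is $O(h^{q-2k})$ by (8), and there are $O(n^q)$ such terms. Since $nh\ge T^{\eta/2}$ for large $T$,

$$E\overline W^{2k}=O\Big(\sum_{q=1}^k(nh)^{q-2k}\Big)+\text{negligible}=O(T^{-k\eta/2}).$$

As $k$ is arbitrary, Markov's inequality completes the proof. ∎

### 4.2. Expansion of the risk

**Proposition 1.** *Assume H and (9), and put $\lambda=(Th)^{-4}$. Then*

$$E\big(\widehat m(x)-m(x)\big)^2=\Big(\frac{\mu\,m''(x)}2h^2-\frac{m(x)}{\mu f^2}\lambda\Big)^2+\frac{v_0}{f^2}+o\big(h^4+\lambda^2+v_0+v_1\big). \tag{10}$$

*Proof.* By Taylor's formula, in the forms of Lagrange and Peano,

$$Y_t=m(x)-hm'(x)U_t+h^2\psi_T(U_t)+\varepsilon_t,$$

where $|\psi_T(u)|\le B_mu^2/2$ and $\psi_T(u)\to m''(x)u^2/2$ for each $u$. Set

$$S_j=\langle U^j\rangle,\qquad R_j=\langle U^j\psi_T(U)\rangle,\qquad D=S_0S_2-S_1^2+\lambda.$$

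The Cauchy–Schwarz inequality gives $D\ge\lambda$. Dividing the numerator and denominator of (2) by $T^2h^4$ gives $\widehat m(x)=(S_2\langle Y\rangle-S_1\langle UY\rangle)/D$. When we substitute for $Y$, the terms in $m'(x)$ cancel, leaving the identity

$$\widehat m(x)-m(x)=A\cdot\zeta, \tag{11}$$

where

$$A=\frac1D\big(S_2R_0-S_1R_1,\ -m(x),\ S_2,\ -S_1\big),\qquad\zeta=\big(h^2,\ \lambda,\ N_0,\ N_1\big).$$

Lemma 1 applies to $S_0,S_1,S_2,R_0,R_1$. Since $K$ is symmetric, their limits are $f,\ 0,\ \mu f,\ \mu fm''(x)/2,\ 0$. Also $\lambda\to0$. The vector $A$ is a fixed rational function of these six quantities, and its denominator equals $\mu f^2>0$ at the limit point. Its value there is

$$A_\infty=\Big(\frac{\mu\,m''(x)}2,\ -\frac{m(x)}{\mu f^2},\ \frac1f,\ 0\Big).$$

By continuity, $P(|A-A_\infty|>\theta)$ is negligible for every $\theta>0$.

Define $r$ by $2/r+1/(2+\delta)=1/2$. Splitting according to whether $|A-A_\infty|\le\theta$, and using Hölder's inequality, we get

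$$\|(A-A_\infty)\cdot\zeta\|_2\le\theta\|\zeta\|_2+\|A-A_\infty\|_r\,\|\zeta\|_{2+\delta}\,P(|A-A_\infty|>\theta)^{1/r}.$$

The two norms in the last term are moderate, by the moment bounds of Section 4.1 and $1/D\le(Th)^4$. That term is therefore negligible, while $\|\zeta\|_2\ge h^2\ge T^{-2}$ for large $T$. As $\theta$ is arbitrary, $\|(A-A_\infty)\cdot\zeta\|_2=o(\|\zeta\|_2)$. Hence

$$E(A\cdot\zeta)^2=E(A_\infty\cdot\zeta)^2+o\big(E|\zeta|^2\big).$$

Since $EN_0=0$, this is (10). ∎

### 4.3. The three theorems

It remains to evaluate

$$v_j=\frac1{T^2}\int_{[0,T]^2}\kappa_j(s,t)\,ds\,dt,\qquad\kappa_j(s,t)=\operatorname{Cov}(e_{j,s},e_{j,t}).$$

Whenever $G^*_{s,t}$ exists, Fubini's theorem and a change of variables give

$$\kappa_j(s,t)=\int_{\mathbb R^2}K_j(z)K_j(z')\,G^*_{s,t}(x-hz,x-hz')\,dz\,dz'. \tag{12}$$

By stationarity we also have

$$Tv_j=2\int_0^T\Big(1-\frac uT\Big)\kappa_j(0,u)\,du. \tag{13}$$

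*Proof of Theorem 1.* Split $[0,T]^2$ into three parts.

- On $\Gamma$, the Cauchy–Schwarz inequality gives $|\kappa_j|\le Ee_{j,0}^2=O(1/h)$.
- Off $\Gamma$, for $|s-t|\le L$, (12) and Hölder's inequality give $|\kappa_j|\le\Delta_p\|K_j\|_{p'}^2h^{-2/p}$, where $1/p+1/p'=1$. This part has area at most $2TL$. Its contribution to $v_j$ is $O(Lh^{-2/p}/T)=o(1/(Th))$, because $p>2$ and $h=dT^{-\beta}$.
- On the remaining part, $|s-t|>L$, so $\kappa_j$ is uniformly negligible by (7).

Thus, for $j=0,1$,

$$v_j\le\frac{Ee_{j,0}^2}{T^2}\int_{[0,T]^2\cap\Gamma}ds\,dt+o\Big(\frac1{Th}\Big)=O\Big(\frac1{Th}\Big).$$

Inserting this in (10), with $\lambda=o(1/(Th))$, gives (3). ∎

*Proof of Theorem 2.* By (12), (13), Tonelli's theorem and dominated convergence,

$$Tv_j\le2\int_{\mathbb R^2}|K_j(z)K_j(z')|\,H^*(x-hz,x-hz')\,dz\,dz'\longrightarrow2\|K_j\|_1^2\,H^*(x,x).$$

Moreover $T\lambda^2=(T^{7/8}h)^{-8}$. This is bounded when $\beta\le7/8$, so (10) gives (4). When $1/4<\beta<7/8$, both $Th^4$ and $T\lambda^2$ tend to $0$. Since $\|K_0\|_1=1$, (10) then gives (5). ∎

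*Proof of Theorem 3.* By (12), $|\kappa_j(0,u)|\le\|K_j\|_1^2\|G^*_u\|_\infty$, and $\kappa_0(0,u)\to G^*_u(x,x)$ for almost every $u>0$. So (13) and dominated convergence give, for any $h\to0$,

$$Tv_1=O(1),\qquad Tv_0\to2\int_0^\infty G^*_u(x,x)\,du.$$

If $T^{7/8}h\to\infty$, then (9) holds and $T(h^4+\lambda^2)\to0$. Hence (10) gives (6).

For the converse, let $m(x)\ne0$, and suppose that $T^{7/8}h\to c_0<\infty$ along some sequence $T\to\infty$. We work along this sequence.

If $c_0>0$, Proposition 1 applies. It shows that the left side of (6) converges to the right side plus $m(x)^2/(\mu^2f^4c_0^8)>0$.

If $c_0=0$, then $\sqrt T\lambda\to\infty$. The $S_j$ and $R_j$ are $O_P(1)$ by (8) with $r=1$, and $h^2,N_0,N_1$ are $O_P(T^{-1/2})=o_P(\lambda)$. The identity (11), which holds for every bandwidth, gives

$$\sqrt T\,|\widehat m(x)-m(x)|=\frac{|m(x)|+o_P(1)}{T^{-1/2}+(S_0S_2-S_1^2)/(\sqrt T\lambda)}\longrightarrow\infty\quad\text{in probability}.$$

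In both cases (6) fails. ∎

## 5. An example

Let $X$ and $\varepsilon$ be independent, centred, stationary Ornstein–Uhlenbeck processes with covariance $e^{-|u|}$, and let $Y_t=1+\varepsilon_t$, so that $m\equiv1$. Take $x=0$ and the standard Gaussian kernel. The pair $(X,\varepsilon)$ is a two-dimensional Ornstein–Uhlenbeck process, so it is geometrically strongly mixing. Assumption H holds with $\mu=1$ and $f^2=1/(2\pi)$.

By independence, $G^*_u=e^{-u}f_{(X_0,X_u)}$. Therefore

$$\|G^*_u\|_\infty=G^*_u(0,0)=\frac{e^{-u}}{2\pi\sqrt{1-e^{-2u}}},\qquad\int_0^\infty\|G^*_u\|_\infty\,du=\frac14.$$

Thus $A^*(\Gamma,\infty)$ holds with $\Gamma=\{|s-t|\le1\}$. Assumption I and the conditions on $G^*_u$ in Theorem 3 hold as well. So does the stronger Assumption H of [11], with Hölder exponent $1$.

For $h=T^{-\beta}$, the proof of Theorem 3 gives

$$\lim_{T\to\infty}TE\big(\widehat m(0)-m(0)\big)^2=\begin{cases}\pi,&1/4<\beta<7/8,\\ \pi+4\pi^2,&\beta=7/8,\\ +\infty,&\beta>7/8.\end{cases}$$

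All these bandwidths are $o(T^{-1/4})$, and the right side of (6) equals $\pi$. The failure for $\beta\ge7/8$ is caused by the ridge $T^{-2}$ in (2).
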